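# On the Smoothed Complexity of the Optimal Partition in Multiparametric Second Order Cone and Semidefinite Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider second order cone optimization (SOCO) problems, and more generally problems over symmetric cones, with $m$ equations and $n$ variables. The data $(A,b,c)$ have norm at most one and are polynomials of degree at most $\ell$ in a parameter $\theta\in[-1,1]^p$. A single Gaussian perturbation of standard deviation $\sigma\le1$ is added to all the data. We prove that the expected number of connected parameter regions with a constant, strictly complementary optimal partition is $((m+n+p+\ell)/\sigma)^{O(p)}$. For semidefinite blocks, the partition is recorded by its ranks. Almost surely these regions contain all solvable parameters outside a set of dimension less than $p$. An exponent linear in $p$ is necessary. For an arbitrary set of data in the unit ball, we also bound the expected number of distinct optimal partitions, strictly complementary or not, by a polynomial times a covering number of the set. No Slater condition, nondegeneracy or bound on the solutions is assumed.

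**Key words:** Second Order Cone Optimization; Optimal Partition; Multiparametric Optimization; Smoothed Analysis

**MSC:** 90C31, 90C22, 14P10

## 1. Introduction

The optimal partition $\mathcal B,\mathcal N,\mathcal R,\mathcal T$ of a SOCO problem [5] tells which blocks of the optimal solutions are interior, on the boundary, or zero. Terlaky and Wang [19] showed how to read it from the central path, with sensitivity analysis as one of their motivations. There the data depend on parameters, and one wants to divide the parameter space into regions of constant partition. Such divisions also underlie explicit model predictive control [4]. They are useful only when the regions are not too numerous.

For one parameter in the objective, Mohammad-Nezhad and Terlaky [12, 13] developed this approach for semidefinite optimization (SDO) and SOCO, and proved that SOCO has finitely many transition points. Their number can be exponential even in linear optimization (LO) [14]. Spielman and Teng [16] showed that in LO it becomes polynomial in expectation after a small random perturbation. Sharper bounds are given in [6, 10, 2], a related bound for the lasso in [11], and a smoothed analysis of identification for a single LO instance in [17]. These path bounds concern piecewise linear problems with one parameter and a constraint matrix that is fixed along the path.

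We prove a polynomial smoothed bound for every fixed number of parameters and every symmetric cone, with $A$, $b$ and $c$ all varying polynomially. For the classical shadow problem of LO, our exponent is worse than those just cited. The general setting has two new difficulties. First, regions are curved, and one partition may occupy many of them, so counting bases or vertices does not suffice. Second, a family passes through degenerate instances even after perturbation, so the condition numbers of [19] have no uniform positive lower bound. We estimate instead how many eigenvalues and singular values can be small at the same time. This reduces the problem locally to few variables, where polynomial approximation counts the components.

Several ingredients are borrowed. We use Robinson's normal map [15] and volume estimates for monotone maps in the spirit of [1]. Our covering argument is modelled on Hadwiger's integral for the Wills functional [9]. Bounding topology through Taylor polynomials is an idea of Yomdin [20].

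Section 2 describes the model and the known results that we need. Section 3 bounds the number of distinct optimal partitions (Theorem 3.3). Section 4 bounds the number of connected regions (Theorem 4.4 and Corollary 4.5). Section 5 contains closing remarks.

**Notation:** $\|\cdot\|$ is the Euclidean norm for vectors and data triples, and the operator norm for linear maps. A matrix $M$ is *monotone* if $h^TMh\ge0$ for all $h$. We put $N=m+n$ with $m,n\geq1$, and write $\varphi_\sigma$ for the density of the centered Gaussian on $R^N$ with covariance $\sigma^2I$. All constants hidden in $O(\cdot)$ are absolute.

## 2. Preliminaries

Let $\mathcal K$ be the cone of squares of a Euclidean Jordan algebra $V=R^n$ [7]. The standard inner product is assumed associative, with $\frac12\le\|e_l\|^2\le1$ for all primitive idempotents $e_l$. This covers products of Lorentz cones, semidefinite cones and half-lines. The *blocks* $x^i$ of $x$ are its components in the simple ideals of $V$. A two-dimensional Lorentz cone counts as two half-lines.

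For data $D=(A,b,c)$, consider $\min\{c^Tx\mid Ax=b,\ x\in\mathcal K\}$ and its dual. An *optimal solution* is a triple with

$$Ax=b,\qquad A^Ty+s=c,\qquad x,s\in\mathcal K,\qquad x^Ts=0. \tag{2.1}$$

We call $D$ *solvable* if one exists. A pair $x,s\in\mathcal K$ with $x^Ts=0$ is *complementary*, and its *type* is the list $(\operatorname{rank}x^i,\operatorname{rank}s^i)_i$.

The solutions of (2.1) form a convex set, and all ranks are maximal on its relative interior. We call this maximal type the *optimal partition*. For SOCO it determines the partition of [5, 19], as in Table 2.1.

TABLE 2.1. *The maximal type of a Lorentz block of dimension at least three.*

| $(\operatorname{rank}x^i,\operatorname{rank}s^i)$ | $(2,0)$ | $(0,2)$ | $(1,1)$ | $(0,0),(1,0),(0,1)$ |
|---|---|---|---|---|
| index set | $\mathcal B$ | $\mathcal N$ | $\mathcal R$ | $\mathcal T$ |

A type is *strictly complementary* if $x+s\in\operatorname{int}\mathcal K$. An optimal solution of such a type has maximal ranks. For SOCO this is the case $\mathcal T=\emptyset$.

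**Assumption 1.** The data are $\bar D+\sigma G$, where $0<\sigma\le1$ and $G$ has independent standard Gaussian entries in all positions of $A$, $b$ and $c$. The same $G$ is used for every member $\bar D$ of a family.

**Assumption 2** (used in Section 4 only). The family is $\bar D(\theta)$, $\theta\in\Theta=[-1,1]^p$. Its entries are polynomials of degree at most $\ell$, where $p,\ell\ge1$, and $\|\bar D(\theta)\|\le1$ on $\Theta$.

Throughout, $Q$ is a number with $Q\ge N/\sigma$, and $\mathcal E$ is the event $\|G\|\le Q^2$. Since $G$ has at most $Q^2$ entries, Gaussian concentration gives $\Pr(\mathcal E^c)\le\exp(-Q^4/8)$.

For a spectral decomposition $\xi=\sum\lambda_le_l$ and a real function $f$, put $f(\xi)=\sum f(\lambda_l)e_l$. Expanding both sides gives

$$\langle f(\xi)-f(\xi'),g(\xi)-g(\xi')\rangle=\sum_{l,k}\big(f(\lambda_l)-f(\lambda'_k)\big)\big(g(\lambda_l)-g(\lambda_k')\big)\langle e_l,e_k'\rangle. \tag{2.2}$$

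As $\langle e_l,e'_k\rangle\ge0$, this is nonnegative when $f$ and $g$ are nondecreasing. It also shows that Lipschitz functions give Lipschitz maps and, by Birkhoff's theorem, that the ordered eigenvalues of each block are $\sqrt2$-Lipschitz. If $f$ is smooth near the eigenvalues, the derivative of $f(\xi)$ acts on each Peirce space $V_{lk}$ as multiplication by the divided difference of $f$ at $\lambda_l,\lambda_k$ [18].

Every $z\in R^N$ can be written uniquely as $z=(x-s,y)$ with $x,s$ complementary. By the eigenvalues of $z$ we mean those of $x-s$. Their signs determine the type. Put $\Pi(z)=(x,y)$ and

$$F_M(z)=M\Pi(z)+z-\Pi(z),\qquad M_A=\begin{pmatrix}0&-A^T\\A&0\end{pmatrix}.$$

Then $F_{M_A}(z)=(-A^Ty-s,Ax)$. For monotone $M$, (2.2) gives

$$\langle\Pi(z)-\Pi(z'),F_M(z)-F_M(z')\rangle\ge0. \tag{2.3}$$

For $\delta>0$ the map $F_{M+\delta I}$ is a bijection, because a strongly monotone complementarity problem has exactly one solution.

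We use the following two known theorems.

**THEOREM 2.1** ([3]). *For $k$ polynomials of degree at most $\kappa$ in $d$ real variables, the sets on which all their signs are prescribed have together at most $(10k\kappa)^d$ connected components.*

**THEOREM 2.2** (Thom's first isotopy lemma, [8, Part I, §1.5]). *Let $X$ be a closed Whitney stratified subset of a smooth manifold. Let $f$ be a smooth map to an open ball $B$ that is proper on $X$ and a submersion on every stratum. For $G\in B$ there is a stratum preserving homeomorphism $X\to(X\cap f^{-1}(G))\times B$ that commutes with the maps to $B$.*

## 3. The number of optimal partitions

We call $z$ *$(\delta,d)$-regular for $M$* if three conditions hold:

1. $z$ has no zero eigenvalue.
2. The Peirce subalgebra belonging to its eigenvalues in $[-\delta,\delta]$ has dimension at most $d$.
3. The derivative $F_M'(z)$ has at most $d$ singular values smaller than $\delta$.

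A *$(\delta,\rho)$-cover* of a set is a finite cover by closed balls of radius $\rho$ whose centers $z_k$ are $(\delta,d_k)$-regular. Its *$L$-weight* is $\sum_kL^{d_k}$.

**LEMMA 3.1.** *Let $M$ be monotone, $L\ge\max\{2,N,\|M\|,1/\sigma\}$ and $0<\rho\le1$. Put*

$$\delta=\frac1{32L^5},\qquad\varepsilon=\frac{\delta\rho}{36L^2}. \tag{3.1}$$

*Let $q$ be Gaussian with any mean $\bar q$ and covariance $\sigma^2I$. Then the set*

$$S(q)=\{z\mid\|z\|\le L,\ \|F_M(z)-q\|\le\varepsilon\}$$

*has a $(\delta,\rho)$-cover of $L$-weight at most $W(q)$, where $\mathbb EW\le9$.*

*Proof.* Write $F=F_M$, $F_\delta=F+\delta\Pi$ and $\eta=1/(10L^3)$.

*Step 1: a map that expands volume at degenerate points.* Almost every $z$ has no eigenvalue in $\{0,\pm\delta\}$. At such a point put

$$P=\Pi'(z),\qquad B=F_\delta'(z)=(M+\delta I)P+I-P.$$

Since $0\preceq P\preceq I$, we have $\langle Ph,Bh\rangle\ge\delta\|Ph\|^2$. Hence $B$ is invertible and $J=PB^{-1}$ is monotone.

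Let $v$ be the dimension of the Peirce subalgebra for the eigenvalues in $[-\delta,\delta]$. Let $j$ be the number of singular values of $J$ above $L/\eta$, and put $d(z)=v+j$. From

$$B^{-1}=I-(M+(\delta-1)I)J$$

we see that all but $j$ singular values of $B$ are at least $(1+(L+1)L/\eta)^{-1}\ge2\delta$. As $\|B-F'(z)\|\le\delta$, the point $z$ is $(\delta,d(z))$-regular.

Let $\Gamma(z)=(f(x-s),0)$, where $f(\lambda)=L\max\{-\delta,\min\{\lambda,\delta\}\}$, and define

$$\widetilde F=(M+(\delta+\eta)I)(\Pi+\Gamma)+(\mathrm{id}-\Pi+\Gamma).$$

This Lipschitz map is injective. Indeed, suppose that it agrees at two points, and take the inner product of its increment with that of $\Pi+\Gamma$. By (2.2), the increment of $\Pi+\Gamma$ vanishes. So does that of $\mathrm{id}-\Pi+\Gamma$, and the sum $\mathrm{id}+2\Gamma$ of these two maps is injective.

In an orthonormal basis adapted to the Peirce decomposition, $P$ and $\Gamma'$ are diagonal. The entries of $\Gamma'$ are nonnegative, and $v$ of them equal $L$. For any matrix $H$,

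$$\det\big(H\operatorname{diag}(a)+\operatorname{diag}(a')\big)=\sum_{I}\det H_{II}\prod_{l\in I}a_l\prod_{l\notin I}a'_l,$$

and the principal minors of a monotone matrix are nonnegative. Therefore

$$\det\widetilde F'\ge L^v\det(B+\eta P)=L^v\det(I+\eta J)\det B.$$

Monotonicity of $J$ gives $(I+\eta J)^T(I+\eta J)\succeq I+\eta^2J^TJ$, so $\det(I+\eta J)\ge L^j$. Thus

$$\det\widetilde F'(z)\ge L^{d(z)}\det F_\delta'(z)>0. \tag{3.2}$$

*Step 2: the cover.* Put $\gamma=\varepsilon/\delta=\rho/(36L^2)$. For $a\in R^N$ let

$$z_a=F_\delta^{-1}(q+\delta a),\qquad w_a=\Pi(z_a).$$

Let $\nu$ be the image under $a\mapsto z_a$ of the measure $\varphi_\gamma(a-w_a)\,da$, restricted to $\|a-w_a\|\le1$ and $\|z_a\|\le2L$. It is absolutely continuous, because $F_\delta$ is Lipschitz.

Take $z\in S(q)$ and $w=\Pi(z)$. Since $F(z_a)=q+\delta(a-w_a)$, (2.3) gives $\langle w-w_a,a-w_a\rangle\le\gamma\|w-w_a\|$. Consequently

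$$\|a-w\|^2\ge\|a-w_a\|^2+(\|w-w_a\|-\gamma)^2-\gamma^2. \tag{3.3}$$

In particular, $\varphi_\gamma(a-w_a)\ge e^{-1/2}\varphi_\gamma(a-w)$.

If $\|a-w\|\le2\gamma\sqrt N$, then (3.3) gives $\|a-w_a\|\le3\gamma\sqrt N$ and $\|w-w_a\|\le4\gamma\sqrt N$. The identity

$$z-z_a=F(z)-F(z_a)+(I-M)(w-w_a)$$

then gives $\|z-z_a\|\le\rho/3$. These $a$ carry at least $3/4$ of the mass of $\varphi_\gamma(a-w)$. So the ball of radius $\rho/3$ about any point of $S(q)$ has $\nu$-measure at least $\frac34e^{-1/2}>\frac13$.

Choose a maximal subset of $S(q)$ with mutual distances greater than $2\rho/3$. The balls of radius $\rho/3$ about its points are disjoint. In each, choose a point at which $d$ is defined and smallest. These points are the centers of a $(\delta,\rho)$-cover whose weight is at most $W=3\int L^d\,d\nu$.

*Step 3: the expectation.* Substituting $q=F_\delta(z)-\delta a$, we get

$$\mathbb E\int L^dd\nu=\int_{\|z\|\le2L}L^{d(z)}\det F_\delta'(z)\int_{\|a-\Pi(z)\|\le1}\varphi_\sigma(F_\delta(z)-\delta a-\bar q)\,\varphi_\gamma(a-\Pi(z))\,da\,dz.$$

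On this domain,

$$\|\widetilde F(z)-F_\delta(z)+\delta a\|\le2L\eta+2L^2\delta\sqrt N+3L\delta\le L^{-2}\le\sigma/\sqrt N.$$

Put $\varphi^*(u)=\sup\{\varphi_\sigma(u+h)\mid\|h\|\le\sigma/\sqrt N\}$. The inequality $\|u+h\|^2\ge\frac N{N+1}\|u\|^2-N\|h\|^2$ shows that $\int\varphi^*\le e$. By (3.2) and the injectivity of $\widetilde F$,

$$\mathbb E\int L^dd\nu\le\int\varphi^*(\widetilde F(z)-\bar q)\det\widetilde F'(z)\,dz\le e.$$

Hence $\mathbb EW\le3e<9$. $\square$

Next we use the noise in $A$ to remove the bound on the solutions. A *scaled solution* is a tuple $(x,y,s,\tau,\beta)$ with $\tau,\beta>0$ such that $(x/\tau,y/\beta,s/\beta)$ is optimal and

$$\|(x,\tau)\|_\infty=\|(y,\beta)\|_\infty=1.$$

Every optimal solution has such a scaling, and scaling preserves the type. On $\mathcal E$, if the unperturbed data have norm at most 2, the vector $z=(x-s,y)$ of a scaled solution satisfies $\|z\|\le Q^5$.

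**LEMMA 3.2.** *Let $\|\bar D\|\le1$, $L\ge Q^5$ and $0<\rho\le1$, and let $\delta,\varepsilon$ be as in (3.1). Let $A$ be the matrix of $\bar D+\sigma G$. Let $S$ consist of the vectors $z$ of all scaled solutions of all instances $D'+\sigma G$ with $\|D'-\bar D\|\le\varepsilon/(4L)$. On $\mathcal E$, the set $S$ has a $(\delta,\rho)$-cover for $M_A$ of $L$-weight at most $W(G)$, where $\mathbb E[W1_{\mathcal E}]\le(L/\rho)^{O(1)}$.*

*Proof.* Write $x_0=\tau$ and $y_0=\beta$. Border the noise matrix of $A$ by a column 0 containing minus the noise of $b$, and a row 0 containing minus the noise of $c$. Denote the entries by $G_{lk}$.

Every scaled solution has $x_j=\pm1$ and $y_i=\pm1$ for some $i,j\geq0$. There are at most $4(m+1)(n+1)$ choices of indices and signs, so it suffices to treat one. Obtain $(A^0,b^0,c^0)$ from $\bar D+\sigma G$ by deleting the noise in row $i$ and column $j$. Condition on the remaining noise, whose norm we may assume to be at most $Q^2$.

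In primal equation $l\ne i$, the deleted noise contributes exactly $\sigma G_{lj}x_j$. In dual equation $k\ne j$, it contributes exactly $\sigma G_{ik}y_i$. These entries are independent, and $x_j,y_i$ are fixed signs. At most two equations remain, and to each we assign an auxiliary independent Gaussian. With suitable signs, all these variables form a standard Gaussian vector $g\in R^N$.

Replacing $D'$ by $\bar D$ changes the equations by at most $\varepsilon/2$. Hence

$$F_{M_{A^0}}(z)-\sigma g$$

lies within $\varepsilon/2$ of the span of $(c^0,0)$, $(0,b^0)$ and the coordinate vectors of the remaining equations. This subspace has dimension at most four and does not depend on $g$.

Condition the auxiliary variables to lie in $[-1,1]$. This leaves the law of $G$ unchanged and multiplies expectations of nonnegative variables by at most 3. On $\mathcal E$ the displayed vector then has norm at most $L^3$. The ball of radius $L^3$ in the subspace has an $\varepsilon/2$-net with $(L/\rho)^{O(1)}$ points $\bar q$. Apply Lemma 3.1 to $M_{A^0}$ and each $\bar q+\sigma g$, unite the covers, and average the weight bound over the auxiliary variables.

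Finally, $M_A-M_{A^0}$ has rank at most four. So a $(\delta,d)$-regular point for $M_{A^0}$ is $(\delta,d+4)$-regular for $M_A$, which costs a factor $L^4$ in weight. $\square$

**THEOREM 3.3.** *Let Assumption 1 hold, let $Q=(m+n)/\sigma$, and let $\mathcal S$ be any set of data of norm at most one. Let $\operatorname{cov}(\mathcal S,r)$ be the least number of balls of radius $r$, centered in $\mathcal S$, that cover $\mathcal S$. For an absolute constant $C$, the expected number of distinct optimal partitions of the solvable instances in $\mathcal S+\sigma G$ is at most*

$$Q^{C}\operatorname{cov}(\mathcal S,Q^{-C}).$$

*Proof.* Apply Lemma 3.2 with $L=Q^5$ and $\rho=\delta/2$ at each point of an $\varepsilon/(4L)$-net of $\mathcal S$. Within distance $\delta/2$ of a $(\delta,d)$-regular point, at most $d$ eigenvalues can change sign. So at most $3^d\le L^d$ types occur there, and on $\mathcal E$ the total weight bounds the number of types. The event $\mathcal E^c$ contributes at most $3^n\exp(-Q^4/8)=O(1)$ to the expectation. $\square$

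## 4. The number of connected regions

From now on Assumptions 1 and 2 hold, $Q=(m+n+p+\ell)/\sigma$, and $D(\theta)=\bar D(\theta)+\sigma G$. A *cell* is a connected component of a set

$$\{(\theta,x,y,s)\mid\theta\in\Theta,\ (x,y,s)\text{ is optimal for }D(\theta)\text{ and has a given type}\}.$$

The cells partition the graph of the optimal solution map. Markov's inequality for the derivatives of polynomials, together with Taylor's formula, gives

$$\|\bar D(\theta+h)-\bar D(\theta)\|\le\exp(\ell^2\|h\|_1)-1\qquad(\theta\in\Theta,\ h\in\mathbb C^p). \tag{4.1}$$

To control solutions near infinity, we use points $\omega=(\theta,t,\alpha,x,y,s)$ and put $\tau=\alpha t$, $\beta=\alpha(1-t)$. With $(A,b,c)=D(\theta)$, define the residual $r=(r_1,r_2,r_3)$ by

$$r_1=Ax-\tau b,\qquad r_2=A^Ty+s-\beta c,\qquad r_3=(1-t)c^Tx-t\,b^Ty.$$

For complementary $x,s$ it satisfies

$$y^Tr_1-x^Tr_2=\alpha r_3. \tag{4.2}$$

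We call $\omega$ *admissible* if $\theta\in\Theta$, $0<t<1$, $\alpha>0$, and $x,s$ are complementary. An admissible zero of $r$ represents the point $(\theta,x/\tau,y/\beta,s/\beta)$ of a cell. By (4.2), every scaled solution is an admissible zero, with $\alpha=\tau+\beta\le2$.

The next lemma shows that, with overwhelming probability, sufficiently accurate approximate solutions cannot join two cells.

**LEMMA 4.1.** *There are a number $u\ge\exp(-Q^{O(1)})$ and an event $\mathcal E'$ of probability at least $1-\exp(-Q^4)$ on which the following holds. Let $\mathcal Y$ be a connected set of admissible points of one type, on which*

$$\|(x,\tau)\|\ge\tfrac12,\qquad\|(y,\beta)\|\ge\tfrac12,\qquad\|r\|\le2u.$$

*Then all zeros of $r$ in $\mathcal Y$ represent points of the same cell.*

*Proof. Step 1: a stratification.* Let $\Omega$ be the set of $\omega$ with $\theta\in\Theta$, $t\in[0,1]$, $\alpha\ge0$ and $x,s$ complementary. Stratify it by the faces of $\Theta\times[0,1]\times[0,\infty)$ and by the type.

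A complementary pair has a common Jordan frame, and the automorphisms of a simple algebra act transitively on frames [7, Chapter IV]. Quadratic representations rescale the nonzero eigenvalues. Hence each type is one orbit of the block preserving automorphisms $g$ of $\mathcal K$, acting by $(gx,g^{-T}s)$. These orbits are semialgebraic. Smoothness and Whitney's conditions hold generically along a semialgebraic stratum, and so, by homogeneity, along the whole orbit. Thus $\Omega$ is Whitney stratified.

For $\gamma_1,\gamma_2>0$ put $\gamma=\gamma_1t+\gamma_2(1-t)$. The scaling

$$(t,\alpha,x,y,s)\mapsto(\gamma_1t/\gamma,\ \gamma\alpha,\ \gamma_1x,\ \gamma_2y,\ \gamma_2s) \tag{4.3}$$

preserves the strata. It multiplies $(x,\tau)$ by $\gamma_1$ and $(y,\beta)$ by $\gamma_2$. It multiplies $r_1,r_2,r_3$ by $\gamma_1,\gamma_2,\gamma_1\gamma_2/\gamma$, respectively. In particular, the equations

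$$\|(x,\tau)\|=\|(y,\beta)\|=1 \tag{4.4}$$

cut all strata transversally.

*Step 2: residuals can be absorbed in the data.* Fix $\omega\in\Omega$ satisfying (4.4). Then $(y,x,\alpha)\ne0$, so (4.2) defines a hyperplane in $R^{N+1}$. The residual is affine in the data. We claim that every vector $r$ of this hyperplane is the change of residual caused by a data change of norm $O(\|r\|)$.

If $\alpha\ge1/2$, then $\tau$ or $\beta$ is at least $1/4$. In the first case take

$$\Delta A=yr_2^T,\qquad\Delta c=-\beta r_2,\qquad\Delta b=(\Delta A\,x-r_1)/\tau.$$

This produces $r_1$ and $r_2$, and (4.2) gives $r_3$. The second case is symmetric.

If $\alpha<1/2$, then $\|x\|,\|y\|\ge\sqrt3/2$. Produce $r_3$ by changing $b$ if $t\ge1/2$, and by changing $c$ otherwise. The remaining residuals $r_1',r_2'$ satisfy $y^Tr_1'=x^Tr_2'$. They are produced by

$$\Delta A=\frac{r_1'x^T}{\|x\|^2}+\frac{y\,r_2'^T}{\|y\|^2}-\frac{(y^Tr_1')\,yx^T}{\|x\|^2\|y\|^2}.$$

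This proves the claim. The linear map from data changes to residual changes therefore has constant rank $N$, and its pseudoinverse is continuous in $\omega$.

Let $X$ be the set of pairs $(\omega,G)$ with $\omega\in\Omega$, (4.4) and $r=0$. Locally, (4.2) makes one component of $r$ redundant, and the other $N$ components are submersive in $G$. So $X$ is locally a transversal intersection and inherits a Whitney stratification. Its projection to $G$ is proper, since (4.4) bounds $x,y,\alpha$, and $r_2=0$ then bounds $s$.

*Step 3: critical values are rarely close.* Let $\Sigma$ be the set of critical values of this projection on all strata. It is a null set by Sard's theorem.

The directions of the scaling (4.3) preserve $r=0$. Hence a point is critical exactly when $\partial r/\partial\omega$ has rank less than $N$ on the tangent space of its stratum of $\Omega$. That tangent space is spanned by the polynomial vector fields

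$$(1-\theta_l^2)\partial_{\theta_l},\qquad t(1-t)\partial_t,\qquad\alpha\partial_\alpha,\qquad\partial_{y_l},\qquad(Hx,-H^Ts),$$

where $H$ runs through a basis of the Lie algebra of the automorphism group of $\mathcal K$. The rank condition says that two orthonormal vectors in $R^{N+1}$ annihilate the images of these fields. Membership in $\mathcal K$ is a sign condition on the coefficients of the characteristic polynomials of the blocks. So $\Sigma$ is the projection of a set described by $Q^{O(1)}$ polynomials of degree $Q^{O(1)}$ in $Q^{O(1)}$ variables.

Put $\Sigma_k=\Sigma+([-u_0,u_0]^k\times\{0\})$. By Theorem 2.1, every line meets $\Sigma_k$ in at most $\exp(Q^{O(1)})$ intervals, uniformly in $u_0$. Integrating along coordinate $k+1$ gives

$$\Pr(G\in\Sigma_{k+1})\le\Pr(G\in\Sigma_k)+u_0\exp(Q^{O(1)}).$$

Summing over the coordinates, we find $u_0\ge\exp(-Q^{O(1)})$ such that $\mathcal E'=\{\operatorname{dist}(G,\Sigma)>u_0\}$ has the required probability.

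*Step 4: conclusion.* Let $u$ be a sufficiently small absolute multiple of $\sigma u_0$. Normalize the points of $\mathcal Y$ to satisfy (4.4), which at most doubles $\|r\|$. Then cancel the residual by the change of $G$ of least norm. By Step 2, this maps $\mathcal Y$ continuously into the part of $X$ over the open ball of radius $u_0$ about $G$. Zeros of $r$ are mapped into the fiber over $G$.

On $\mathcal E'$, Theorem 2.2 retracts this part of $X$ onto that fiber, preserving the strata. The zeros therefore lie in one connected set of admissible zeros of the same type, which represents a connected subset of one cell. $\square$

Near a regular point, the nonsmoothness of complementarity can be confined to few coordinates.

**LEMMA 4.2.** *Let $0<\delta\le1$, and let $z^\circ$ be $(\delta,d)$-regular with $\|z^\circ\|\le Q^5+1$. There are a Peirce subalgebra $V_0$ of dimension at most $d$ and an entire map*

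$$(h,\tilde x,\tilde s)\mapsto(x,y,s),\qquad h\in V_0^\perp\times R^m,\quad\tilde x,\tilde s\in V_0,$$

*which is real on real points and sends a real center to the triple of $z^\circ$. On a ball of radius $\rho_0=\delta/Q^{O(1)}$ about this center, the following hold.*

1. *At complex points, $(x,y,s)$ differs from its central value by at most $1/8$.*
2. *At real points with $\tilde x,\tilde s$ complementary, $x,s$ are complementary, and their type is determined by that of $\tilde x,\tilde s$.*
3. *Every $z$ within a distance $(\delta/Q)^{O(1)}$ of $z^\circ$ comes from such a real point, at distance at most $2\|z-z^\circ\|$ from the center.*
4. *At the center, the derivative of $z=(x-s,y)$ with respect to $h$ is the inclusion map.*

*Proof.* Let $\xi^\circ=\sum\lambda_le_l$ be the $V$-component of $z^\circ$. Some open subinterval of $(0,\delta)$ of length $\delta/(n+1)$ contains no $|\lambda_l|$. It divides the eigenvalues into a positive, a small and a negative group, at mutual distances at least $\delta/(n+1)$. Let $V_+,V_0,V_-$ be their Peirce subalgebras. The orthogonal complement $U$ of $V_+\oplus V_0\oplus V_-$ is the sum of the spaces $V_{lk}$ with $l<k$ in different groups.

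Write $\mathcal L_a$ for Jordan multiplication by $a$. Define $T$ linearly on $U$ by

$$T(a)=\frac{4[\mathcal L_a,\mathcal L_{e_l}]}{\lambda_l-\lambda_k}\qquad(a\in V_{lk}).$$

Then $T(a)\xi^\circ=a$ and $\|T(a)\|\le Q^{O(1)}\|a\|/\delta$. Moreover, $T(a)$ is a derivation [7], so for real $a$ its exponential is a block preserving automorphism of $V$. For $h=(a+\xi_++\xi_-,y)$ with $\xi_\pm\in V_\pm$, put

$$x=e^{T(a)}(\xi_++\tilde x),\qquad s=e^{T(a)}(\tilde s-\xi_-).$$

The center has $a=0$, complementary $\tilde x,\tilde s$, and $\xi_++\xi_-+\tilde x-\tilde s=\xi^\circ$.

Item 1 follows from the bound on $T$. On the real ball, $\xi_+$ and $-\xi_-$ stay interior to the cones of $V_+$ and $V_-$, which gives item 2. The map $(a,\xi)\mapsto e^{T(a)}\xi$ on $U\times U^\perp$ has derivative equal to the identity at $(0,\xi^\circ)$. This gives item 4. Its second derivatives nearby are bounded by $(Q/\delta)^{O(1)}$, so the inverse function theorem applies on a ball of radius $(\delta/Q)^{O(1)}$. Splitting the $V_0$-component of $\xi$ into its positive and negative parts is nonexpansive, and item 3 follows. $\square$

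**LEMMA 4.3.** *There are absolute constants $C_0\ge5$ and $C_1$ such that the following holds on $\mathcal E\cap\mathcal E'$. Let $0<\delta\le1$, $\rho=(\delta/Q)^{C_1}$ and $\theta^\circ\in\Theta$, and let $z^\circ$ be $(\delta,d)$-regular for $M_{A(\theta^\circ)}$. Then the scaled solutions with $\|\theta-\theta^\circ\|\le\rho$ and $\|z-z^\circ\|\le\rho$ represent points of at most $\rho^{-2}Q^{C_0(p+d)}$ cells.*

*Proof.* Cover the range $[0,1]\times[0,2]$ of $(t,\alpha)$ by $O(\rho^{-2})$ discs of radius $\rho$. Fix a disc that contains one of the solutions in question. Then $\|z^\circ\|\le Q^5+1$, so Lemma 4.2 applies.

Use the coordinates $(\theta,t,\alpha,h,\tilde x,\tilde s)$. All solutions under consideration lie within $3\rho$ of their center. Decrease $\rho_0$ by a factor $Q^{O(1)}$ if necessary. By (4.1) and item 1 of Lemma 4.2, $r$ is then holomorphic and bounded by $Q^{O(1)}$ on the complex ball of radius $\rho_0$. At real points of this ball, $\|(x,\tau)\|$ and $\|(y,\beta)\|$ are at least $1/2$.

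By item 4, the $h$-derivative of $(-r_2,r_1)$ at the center is a restriction of $F'_{M_{A(\theta^\circ)}}(z^\circ)$. So there is an orthogonal splitting $h=h_1+h_2$, with $h_2$ of dimension at most $d$, such that all singular values of the $h_1$-derivative are at least $\delta$. Let $\hat r$ be the orthogonal projection of $(-r_2,r_1)$ onto the image of this derivative. Put

$$\zeta=(\theta,t,\alpha,h_2,\tilde x,\tilde s),\qquad\dim\zeta\le p+2+3d.$$

Fix one of the solutions, $(h_1^*,\zeta^*)$. Cauchy's estimates bound the first and second derivatives of $r$ on the ball of radius $\rho_0/2$ by $(Q/\delta)^{O(1)}$. For large $C_1$, the inverse of $\partial\hat r/\partial h_1$ at this solution therefore has norm at most $2/\delta$.

The implicit function theorem, proved by contraction, now gives a radius $\rho_1=(\delta/Q)^{O(1)}$, independent of $C_1$, and a holomorphic solution $h_1(\zeta)$ of $\hat r=0$ on $\|\zeta-\zeta^*\|\le2\rho_1$. This solution is real at real points. Its graph stays in the ball of radius $\rho_0$ and contains every zero of $\hat r$ within $\rho_1$ of $(h_1^*,\zeta^*)$. Choose $C_1$ so large that $6\rho\le\rho_1$. Then the graph contains all solutions under consideration.

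The function $\psi(\zeta)=r(h_1(\zeta),\zeta)$ is holomorphic and bounded by $Q^{O(1)}$. Let $P_\kappa$ be its Taylor polynomial of degree $\kappa$ at $\zeta^*$. Cauchy's estimates on complex lines give

$$\|\psi(\zeta)-P_\kappa(\zeta)\|\le2^{-\kappa}Q^{O(1)}\qquad(\|\zeta-\zeta^*\|\le\rho_1).$$

Hence some degree $\kappa=Q^{O(1)}$, *independent of $\delta$*, makes this error at most the number $u$ of Lemma 4.1.

Let $Y$ be the set of real $\zeta$ with $\tilde x,\tilde s$ complementary and

$$\|\zeta-\zeta^*\|\le\rho_1,\qquad\|P_\kappa(\zeta)\|\le u,\qquad\theta\in\Theta,\qquad0<t<1,\qquad\alpha>0.$$

It contains the coordinates of all our solutions. Membership in $Y$ and the type of $\tilde x,\tilde s$ are determined by the signs of $O(Q)$ polynomials of degree $Q^{O(1)}$. By Theorem 2.1, $Y$ is a union of $Q^{O(p+d)}$ connected sets of constant type.

The graph of $h_1$ maps each of these sets to a connected set of admissible points of one type with $\|r\|\le2u$. By Lemma 4.1, its zeros represent points of a single cell. Summing over the discs proves the lemma. $\square$

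We can now prove the main result.

**THEOREM 4.4.** *Under Assumptions 1 and 2, the expected number of cells, summed over all types, is at most*

$$\left(\frac{m+n+p+\ell}{\sigma}\right)^{Cp},$$

*where $C$ is an absolute constant.*

*Proof.* Choose, in this order,

$$L=Q^{C_0},\qquad\delta=\frac1{32L^5},\qquad\rho=(\delta/Q)^{C_1},\qquad\varepsilon=\frac{\delta\rho}{36L^2}.$$

These numbers and their inverses are bounded by $Q^{O(1)}$. By (4.1), there is a set of $Q^{O(p)}$ points $\theta^\circ\in\Theta$ such that every $\theta\in\Theta$ satisfies, for one of them,

$$\|\theta-\theta^\circ\|\le\rho,\qquad\|\bar D(\theta)-\bar D(\theta^\circ)\|\le\varepsilon/(4L).$$

Apply Lemma 3.2 to each $\bar D(\theta^\circ)$, and Lemma 4.3 to each ball of the resulting cover. On $\mathcal E\cap\mathcal E'$, the number of cells is at most

$$\sum_{\theta^\circ}\sum_k\rho^{-2}Q^{C_0(p+d_k)}\le\rho^{-2}Q^{C_0p}\sum_{\theta^\circ}W_{\theta^\circ}.$$

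So this event contributes $Q^{O(p)}$ to the expectation.

For every $G$, Theorem 2.1 applied directly to (2.1) bounds the number of cells by $\exp(O(Q^2))$. The complement of $\mathcal E\cap\mathcal E'$ has probability at most $2\exp(-Q^4/8)$, so it contributes $O(1)$. $\square$

A *region* is a connected component of the set of $\theta\in\Theta$ at which $D(\theta)$ has a given strictly complementary optimal partition.

**COROLLARY 4.5.** *Under Assumptions 1 and 2, the expected number of regions is at most $Q^{Cp}$. Almost surely, the solvable parameters outside all regions form a semialgebraic set of dimension less than $p$.*

*Proof.* A strictly complementary type is the optimal partition of $D(\theta)$ exactly when some optimal solution has that type. So the set of these $\theta$ is the union of the projections of the cells of that type, and it has no more components than there are such cells.

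For fixed $A$, the vectors $(-c,b)$ that admit an optimal solution which is not strictly complementary form the image under $F_{M_A}$ of the set of $z$ with a zero eigenvalue. A Lipschitz image of a null set in $R^N$ is null. By Fubini's theorem, the corresponding set of $\theta$ is null almost surely. Being semialgebraic, it has dimension less than $p$. $\square$

**EXAMPLE 4.6.** The exponent must grow linearly with $p$, even for LO. For a large integer $k\ge p$, put $m=p$, $n=pk$, and consider

$$\min\ \sum_{l=1}^p\sum_{j=1}^k\Big(\frac{j^2}{k^2}-\frac{2j}k\theta_l\Big)x_{lj}\quad\text{s.t.}\quad\sum_{j=1}^kx_{lj}=1\ \ (l=1,\dots,p),\quad x\ge0.$$

The $k^p$ parameters in $\{1/k,\dots,1\}^p$ have different optimal bases. Each basis matrix is the identity, the basic variables equal 1, and the nonbasic reduced costs are at least $k^{-2}$.

Divide the data by $4\sqrt n$, so that Assumption 2 holds with $\ell=1$, and take $\sigma=n^{-6}$. With probability at least $1/2$ we have $\|G\|\le4n$. In the original units, the basic variables and reduced costs of all these bases then change by $O(n^{-4})$, so all $k^p$ partitions survive. Since $Q\le k^{16}$, the expected number of regions is at least $\frac12Q^{p/16}$.

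## 5. Conclusions

After one Gaussian perturbation of all its data, a bounded polynomial family of SOCO or SDO problems with a fixed number of parameters has polynomially many regions in expectation. This holds even when the constraint matrix varies and the family contains degenerate or infeasible instances. The key fact is Lemma 3.1, which bounds an exponential moment of the number of nearly degenerate directions.

We have not optimized the constant in the exponent, and the proof gives no algorithm for listing the regions. Partitions with $\mathcal T\ne\emptyset$ are counted in Theorem 3.3, and their solutions are included in the cells of Theorem 4.4. However, we have not bounded the number of components of the lower dimensional parameter sets on which such a partition is constant.
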